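\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Who Explores in Distributed Cooperative Multiarmed Bandits: Exact Individual Regret of Frequentist and Bayesian Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of exploration is divided among agents that cooperate over a network in a Gaussian multiarmed bandit (MAB) problem. For cooperative upper confidence bound and upper credible limit algorithms, based on running consensus or on message passing, we find the exact coefficient of $\ln T$ in the regret of every agent on every connected graph. Exploration occurs in rare avalanches, and an agent's share of the regret is its share of the mean avalanche. This law shows that no centrality measure can order the agents by regret, and that on some networks of $M$ agents a polylogarithmic number of them bear almost all of it. It also shows that differences between the agents' priors, however small, can change individual regret at leading order.
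\end{abstract}

\section{Introduction}

A group that learns from shared experience needs some of its members to try the options that the others then know to avoid. The benefit of this exploration is common to all, but its cost falls on individuals. A basic question about cooperative decision-making is therefore who explores, and how this depends on position in the network and on prior belief.

The multiarmed bandit (MAB) problem makes the question precise. Lai and Robbins~\cite{LR} showed that a consistent policy must pull each suboptimal arm a logarithmic number of times, and Anantharam \emph{et al.}~\cite{AVW} extended the bound to multiple plays. Logarithmic regret is attained by the upper confidence bound (UCB) algorithm~\cite{ACF} and by the Bayesian upper credible limit (UCL) algorithm~\cite{RSL}.

Landgren, Srivastava and Leonard~\cite{LSLa,LSL} combined these rules with running consensus~\cite{BMM} to obtain the coop-UCB, coop-UCB2 and coop-UCL algorithms, and they bounded the regret of the group. From the bound they extracted a nodal \emph{explore-exploit centrality} $\epsilon_c^k$. They predicted that an agent with smaller $\epsilon_c^k$ has smaller regret \cite[Remark 2]{LSL}, \cite[Remark 2]{LSLb}, and supported the prediction by simulation.

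Mart\'inez-Rubio \emph{et al.}~\cite{MKR} improved the group bound, Lalitha and Goldsmith~\cite{LG} studied further Bayesian rules, and UCB with message passing was analyzed in~\cite{DP,MDLP}. Wang \emph{et al.}~\cite{Wang} gave each of $M$ agents an $O(1/M)$ fraction of the logarithmic regret by synchronizing them. Barnea \emph{et al.}~\cite{BLM} did so by successive elimination, with no dependence on the diameter. Deliberate free riding was studied in~\cite{BH,JKL}, and limit theorems for a single UCB agent in~\cite{FG}. To our knowledge, the division of regret among agents that simply follow their own indices has remained unknown. Our contributions are as follows.

First, we determine this division exactly (Theorem~\ref{thm:main}). The result covers every connected graph, the three algorithms of~\cite{LSL}, UCB with message passing, and correlated priors that are either common or generic. In the bounds of~\cite{LSL} for coop-UCB2 and coop-UCL, position enters only through an additive constant. We find that it enters each agent's coefficient of $\ln T$.

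Second, we answer the centrality question in the negative. On one and the same star, the hub does far better than the leaves for one bandit and far worse for another (Theorem~\ref{thm:star}). We also show that the individual guarantees of~\cite{Wang,BLM} have no analogue for these algorithms. For every fixed bandit there are trees on which about $\ln^6M$ agents bear almost all the regret (Theorem~\ref{thm:spider}), and even full message passing can leave one agent with a share of order $(M\ln M)^{-1/2}$ (Theorem~\ref{thm:flood}).

Third, we show that priors do not wash out in a group. When the gap is large, an arbitrarily small excess of optimism makes one agent do nearly all the exploring (Theorem~\ref{thm:prior}).

Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} describes the algorithms and computes the regret of the group, and Section~\ref{sec:main} proves the law for individual regret. Its frequentist and Bayesian consequences are derived in Sections~\ref{sec:freq} and~\ref{sec:bayes}. Section~\ref{sec:final} concludes.

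\section{Cooperative Multiarmed Bandit Problem}\label{sec:problem}

There are $N$ arms and $M\ge2$ agents. The agents are the nodes of a connected undirected graph with Laplacian $L$. At each time every agent pulls an arm. A pull of arm $i$ returns $m_i$ plus independent Gaussian noise of known variance, and we choose units so that this variance is $1$. The best arm, denoted $*$, is unique, and $\Delta_i=m_*-m_i$.

Let $\xi_i^k(t)$ indicate that agent $k$ pulls arm $i$ at time $t$. Put $n_i^k(T)=\sum_{t\le T}\xi_i^k(t)$ and $n_i(T)=\sum_kn_i^k(T)$. The \emph{regret} of agent $k$ is
\[
R^k(T)=\sum\nolimits_i\Delta_i\,\E[n_i^k(T)].
\]
A consistent policy has $\E[n_i(T)]\ge(2/\Delta_i^2+o(1))\ln T$ for $i\ne*$ \cite{LR,AVW}. This constrains only the group's total.

We list the pulls of arm $j$ by time and then by agent, and give the $l$-th pull the noise $Z_{j,l}$. The $Z_{j,l}$ are independent standard Gaussians, and $S_{j,n}=\sum_{l\le n}Z_{j,l}$. We write $\Phi$ for the standard Gaussian distribution function. The positive constants $C,c$ may change from line to line. In Sections~\ref{sec:alg} and~\ref{sec:main} they may depend on the bandit, the graph and the algorithm, unless stated otherwise.

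\section{Cooperative Estimation and Arm Selection}\label{sec:alg}

\subsection{The Algorithms}

A \emph{sharing scheme} is a sequence of nonnegative $M\times M$ matrices $w(s)$, $s\ge0$, such that for some $\lambda\in(0,1)$
\begin{equation}\label{eq:w}
w_{kk}(s)>0,\qquad |w_{kj}(s)-1|\le C\lambda^s .
\end{equation}
Agent $k$ gives weight $w_{kj}(s)$ to the pull that agent $j$ made $s$ steps ago. Write $(w*u)(t)=\sum_{\tau=1}^tw(t-\tau)u(\tau)$. Agent $k$'s count for arm $i$ is $\hat n_i^k=(w*\xi_i)_k$, and $\hat s_i^k$ is the sum of that arm's rewards with the same weights. There are two main examples.
\begin{itemize}
\item \emph{Running consensus}: $w(s)=MP^{s+1}$, where $P=I-\kappa L/d_{\max}$, $\kappa\in(0,1)$, and $d_{\max}$ is the largest degree. Our $\hat n,\hat s$ are $M$ times those of~\cite{LSL}.
\item \emph{Message passing}: $w_{kj}(s)=\ind(\mathrm{dist}(k,j)\le s+1)$.
\end{itemize}

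Agent $k$ has a Gaussian prior with mean $\nu^k$ and precision matrix $\Lambda^k\succeq0$, and a constant $e^k\ge0$. A flat prior has $\Lambda^k=0$ and $\nu^k=0$. With $D^k=\mathrm{diag}(\hat n^k_1,\dots,\hat n^k_N)$, let
\begin{align}
\Sigma^k&=(\Lambda^k+D^k)^{-1},\qquad \hat\nu^k=\Sigma^k(\Lambda^k\nu^k+\hat s^k),\nonumber\\
Q_i^k(t)&=\hat\nu_i^k+\sqrt{2\Psi(t)\,\Sigma^k_{ii}\Big(1+\frac{F(t)+e^k}{\hat n_i^k}\Big)}.\label{eq:Q}
\end{align}
We call the square root the \emph{bonus}. Each agent pulls every arm once, and afterwards pulls at time $t+1$ an arm maximizing $Q_i^k(t)$, with ties broken by a fixed rule. The functions $\Psi,F$ are nonnegative and nondecreasing with increments $O(1/t)$, and
\[
\Psi(t)\sim g\ln t\ \text{ for some } g>1,\qquad F(t)=o(\ln t).
\]
Let $V_i^k(t)=\sum_{\tau\le t}\sum_jw_{kj}(t-\tau)^2\xi_i^j(\tau)$. We assume that
\begin{equation}\label{eq:alt}
F\to\infty,\ \text{ or all priors are flat and } V_i^k\le\hat n_i^k+e^k.
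\end{equation}

This class contains the algorithms of~\cite{LSL}. Let $\gamma>1$ and $G=G(\eta)\in(0,1)$ be their parameters, and let $f$ be $\sqrt{\ln t}$ as in their simulations, or any unbounded function admissible as $F$.
\begin{itemize}
\item Coop-UCB2 has flat priors, $\Psi=(\gamma/G)\ln t$, $F=Mf$ and $e^k=0$.
\item Coop-UCB instead has $F=0$ and $e^k=M\epsilon_c^k$. The inequality in~\eqref{eq:alt} is then \cite[Proposition 1(ii)]{LSL}.
\item Coop-UCL has arbitrary priors, $F=Mf$, $e^k=0$ and $\Psi=\Phi^{-1}(1-t^{-4\gamma/3}/\sqrt{2\pi e})^2/(2G)$.
\end{itemize}
The class also contains ordinary UCB with message passing, for which $F=e^k=0$ and $V_i^k=\hat n_i^k$.

\subsection{Analysis of Group Performance}

This subsection adapts standard arguments. Put $\hat z_j^k=\hat s_j^k-m_j\hat n_j^k$ and $\Xi=1+\sup_{j,n}n^{-0.55}|S_{j,n}|$. By a union bound, $\Xi$ has all moments.

\begin{lemma}[\bit{Estimation Errors}]\label{lem:est}
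For each agent (superscript omitted), each arm $j$ and $t\ge N$:

\noindent(i) $\hat n_j\ge c$, $|\hat n_j-n_j|\le C$, $c\le V_j\le\hat n_j+C$, and $|\hat z_j-S_{j,n_j}|\le C\max_{l\le n_j}|Z_{j,l}|$;

\noindent(ii) $1/(\hat n_j+\Lambda_{jj})\le\Sigma_{jj}\le1/\hat n_j$;

\noindent(iii) $\|\hat\nu-m\|\le C\max_l(1+|\hat z_l|)/\hat n_l$, and
\begin{equation}\label{eq:post}
\hat n_j(\hat\nu_j-m_j)=\hat z_j+[\Lambda(\nu-\hat\nu)]_j,
\end{equation}
so that $|\hat\nu_j-m_j|\le C\,\Xi\, n_j^{-0.45}$;

\noindent(iv) $\sum_t\Prob\big(\hat z_j(t)^2>2g'V_j(t)\ln t\big)<\infty$ for every $g'>1$.
\end{lemma}

\pf Statement (i) follows from~\eqref{eq:w}. Statement (ii) follows from $\Sigma\preceq D^{-1}$ and $\Sigma_{jj}(\Sigma^{-1})_{jj}\ge1$. For (iii), note that $\hat\nu-m=\Sigma(\hat z+\Lambda(\nu-m))$ and that $\Sigma D=I-\Sigma\Lambda$ is bounded.

For (iv) we use peeling, as in~\cite{LSLb}. For fixed $t$ and $\theta$, the variable $\exp(\theta\hat z_j-\theta^2V_j/2)$ has mean $1$. Cover $[c,Ct]$ by $O(\ln t)$ intervals $[x^2v,v]$, with $x<1$ fixed, and on each take $\theta=\pm\sqrt{2g'\ln t/v}$. By Markov's inequality each interval contributes at most $2t^{-g'(2x-x^2)}$. Choose $x$ close to $1$. \done

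\begin{proposition}[\bit{Regret of the Group}]\label{prop:group}
For $i\ne*$, $n_i(T)/\ln T\to c_i:=2g/\Delta_i^2$ almost surely and in $L^1$.
\end{proposition}

\pf Take $1<g'<g''<g$ and $t$ large. Suppose that agent $k$ has $\hat z_j^2\le2g'V_j\ln t$ for all $j$. We claim that $Q_*^k(t)\ge m_*$. In the second case of~\eqref{eq:alt} this is immediate. In the first, $\|\hat\nu-m\|\le C\sqrt{\ln t}$, so~\eqref{eq:post} gives
\[
\hat n_*(m_*-\hat\nu_*)\le\sqrt{2g''(\hat n_*+C)\ln t},
\]
while $\hat n_*$ times the bonus is at least $\sqrt{2\Psi(\hat n_*-C+cF)}$. This proves the claim. By Lemma~\ref{lem:est}(iv), the number $J$ of pairs $(k,t)$ with $Q_*^k(t)<m_*$ is integrable.

Fix $\delta\in(0,1)$ and let $T$ be large. If $t\le T$ and $n_i(t)$ exceeds both $(1+\delta)c_i\ln T$ and $C_\delta\Xi^3$, then Lemma~\ref{lem:est} gives $Q_i^k(t)<m_*$. Hence
\[
n_i(T)\le(1+\delta)c_i\ln T+C_\delta\Xi^3+M+J.
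\]
This gives the upper limit and uniform integrability. It also gives $n_*(t)\sim Mt$ and $Q_*^k(t)\to m_*$.

Now suppose that $n_i(T)\le(1-\delta)c_i\ln T$. Throughout $[T/2,T]$, every agent's bonus for arm $i$ is at least $\sqrt{2\Psi/(n_i+C)}$, and the error $C\Xi n_i^{-0.45}$ is a vanishing fraction of this. So $Q_i^k\ge m_i+(1-o(1))\Delta_i/\sqrt{1-\delta}$. For large $T$, nobody then pulls the best arm in this period, which contradicts $n_*(t)\sim Mt$. \done

Thus, to leading order, the whole group pays what a lone agent would pay, whatever the graph and the priors.

\section{Regret of Individual Agents}\label{sec:main}

We first describe the mechanism informally. Late pulls of a suboptimal arm come in bursts. Between bursts the agents agree about that arm almost exactly, and its index creeps up toward that of the best arm. Their estimates of the \emph{best} arm, however, differ by order $1/t$, and these tiny differences decide who crosses first. The resulting pulls move the index by order $1/\ln t$, and they recruit or deter other agents as the news spreads. We define one limit object for each of these two scales.

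\subsection{The Trigger}

Fix a nonempty set $\mc L$ of agents. Let $s_0$ be least such that $w(s)$ has positive entries for all $s\ge s_0$. For a trajectory $y(s)\in\mathbb R^M$, let $\tau(y)$ be the first $s$ with $\max_{k\in\mc L}y_k(s)>0$. Its \emph{pattern} is
\[
\chi_k(s)=\ind\big(y_k(\tau(y)+s)>0\big),\qquad k\in\mc L,\ 0\le s\le s_0,
\]
with $\chi_k(s)=0$ for all other $k,s$. There are finitely many patterns. Let $W(1),W(2),\dots$ be independent standard Gaussian vectors in $\mathbb R^M$, and put
\[
y^\ell(s)=(w*W)(s)-\ell\one,\qquad B(s)=\sum\nolimits_{u\le s}\one^\top W(u).
\]
The next lemma is in the spirit of Markov and nonlinear renewal theory~\cite{Kesten,LS}. We prove it directly.

\begin{lemma}[\bit{Existence of the Trigger}]\label{lem:trig}
(i) As $\ell\to\infty$, the pattern of $y^\ell$ converges in law. We call the limit the \emph{trigger}.

\noindent(ii) Let $H=\ell^{9/4}$. For each $\ell$, let $a(\cdot)$ be deterministic, with $a(0)=0$ and increments at most $\ell^{-1.4}$ in absolute value. There is a pattern $\chi'$, a function of $W$ that converges in law to the trigger, with the following property. With probability $1-o(1)$, every trajectory $y$ satisfying
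\begin{equation}\label{eq:near}
\|y(s)-y^\ell(s)-a(s)\one\|_\infty\le\ell^{0.8}\lambda^s+\ell^{-1.4}
\end{equation}
for all $s\le2H$ has pattern $\chi'$, has $\tau(y)\le H$, and has no zero coordinate up to time $2H$.
\end{lemma}

\pf The following hold with probability $1-O(\ell^{-c})$.
\begin{itemize}
\item For $s\le2H$, $\|W(s)\|_\infty\le\ln\ell$, and hence $y^\ell(s)=(B(s)-\ell)\one+O(\ln\ell)$.
\item $|B|\le\ell/4$ up to time $\ell$, and $B$ exceeds $2\ell$ by time $H$. To see this, embed $B$ in a Brownian motion and use the reflection principle.
\item $|y_k^\ell(s)|>\ell^{-1.3}$ for all $k$ and $s\le2H$. Indeed, $y_k^\ell(s)$ is Gaussian with variance at least $cs$, so this fails with probability $O(\ell^{-1.3}\sqrt H)$.
\end{itemize}
On this event $\tau(y^\ell)\le H$, and we have \emph{stability}: a trajectory that is within $\ell/2$ of $y^\ell$ for $s\le\ell$, and within $\ell^{-1.3}$ of it for $\ell<s\le2H$, has the same signs as $y^\ell$ up to time $2H$.

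For a deterministic $a$ with $a(0)=0$, write $\dot a(s)=a(s)-a(s-1)$. The \emph{shift} $W(s)\mapsto W(s)+\dot a(s)\one/M$, $s\le2H$, changes the law of $W$ by at most $(\sum_s\dot a(s)^2)^{1/2}$ in total variation. It changes $y^\ell(s)$ by $a(s)\one+O(\sum_{u\le s}\lambda^{s-u}|\dot a(u)|)$.

We compare the pattern laws at levels $\ell$ and $\ell'$. Suppose first that $|\ell'-\ell|\le\ell^{0.1}$. Let $a$ move linearly to $\ell-\ell'$ in $\lfloor\ell/2\rfloor$ steps and then stay constant. The shift and stability show that the two laws differ by $O(\ell^{-c})$.

Next let $\ell\le\ell'\le2\ell$, and stop when $B$ first reaches $\ell'-\ell$. With probability $1-O(\ell^{-c})$, $y^{\ell'}$ is negative until then, and from then on it equals a fresh copy of $y^{\ell''}$ plus $O(\lambda^s\ln\ell)$, where $\ell''=\ell+O(\ln\ell)$. By stability and the first case, the laws again differ by $O(\ell^{-c})$. Summing over dyadic scales proves (i).

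For (ii), let $\chi'$ be the pattern of $y^\ell$ after the shift by $a$. The shift costs $O(\ell^{-1.4}\sqrt H)=o(1)$ in total variation, and stability applies to the shifted trajectory. \done

\subsection{The Avalanche}

Fix a gap $\Delta>0$ and \emph{offsets} $b\in\mathbb R^M$ with $\max_kb^k=0$. Let $\chi$ be the trigger for $\mc L=\{k:b^k=0\}$. Independently, let $Y_1,Y_2,\dots$ be i.i.d.\ $\mc N(-\Delta/2,1)$, and write $Y_{[q]}=Y_1+\dots+Y_q$.

The \emph{avalanche} starts from $x(0)=b$. At step $s+1$, agent $k$ pulls if and only if
\[
x_k(s)>0,\quad\text{or}\quad x_k(s)=0\text{ and }\chi_k(s)=1 .
\]
Each pull draws the next unused $Y_l$. Let $u_k(s)$ be agent $k$'s draw at step $s$, or $0$ if it does not pull, and set
\[
x(s)=b+(w*u)(s).
\]
Let $A^k$ be the total number of pulls by agent $k$, and $|A|=\sum_kA^k\ge1$. Let $\mc I$ be the set of $k$ with $\chi_k(s)=1$ for some $s$.

After $q$ pulls, pull $l$ is at least $(q-l)/M-1$ steps old. So for a constant $C_0$ depending only on $w$,
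\begin{equation}\label{eq:dev}
|x_k-b^k-Y_{[q]}|\le\Omega_q:=C_0\sum\nolimits_{l\le q}\lambda^{(q-l)/M}|Y_l| .
\end{equation}
Define $U=M+\sup\{q\ge0:1+Y_{[q]}+q\Delta/4+\Omega_q\ge0\}$.

\begin{lemma}[\bit{Size of the Avalanche}]\label{lem:size}
(i) $|A|\le U$, and $\Prob(U=M+q)\le Ce^{-cq\min(\Delta^2,1)}$, with $C,c$ depending only on $w$.

\noindent(ii) If $Y_1,\dots,Y_M<0$, then only agents in $\mc I$ pull, each at most once.
\end{lemma}

\pf If somebody pulls after $q$ pulls have been made, then $q\le U-M$ by~\eqref{eq:dev}. A step has at most $M$ pulls, so $|A|\le U$. The event $U=M+q$ requires $Y_{[q]}+q\Delta/2\ge q\Delta/8$ or $1+\Omega_q\ge q\Delta/8$. The first has probability at most $e^{-q\Delta^2/128}$. For the second, use $\E e^{\Omega_q}\le Ce^{C\Delta}$. For (ii), while all draws are negative no $x_k$ is positive, and an agent that has pulled has $x_k<0$. \done

\subsection{The Regret of Each Agent}

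For $i\ne*$, define the \emph{optimism} and the offset of agent $k$ by
\begin{equation}\label{eq:beta}
\begin{split}
\beta_i^k&=[\Lambda^k(\nu^k-m)]_i+\tfrac12\Delta_i(e^k-\Lambda^k_{ii}),\\
b_i^k&=\beta_i^k-\max\nolimits_{k'}\beta_i^{k'} .
\end{split}
\end{equation}
The agents with $b_i^k=0$ are the \emph{leaders} for arm $i$.

\begin{theorem}[\bit{Exact Individual Regret}]\label{thm:main}
Let $i$ be a suboptimal arm whose leaders all use the same $(\Lambda^k,\nu^k,e^k)$. Let $A$ be the avalanche with gap $\Delta_i$ and offsets $b_i$. Then for every agent $k$,
\[
\frac{n_i^k(T)}{\ln T}\longrightarrow\frac{2g}{\Delta_i^2}\,\pi_i^k\ \text{ in }L^1,
\qquad \pi_i^k:=\frac{\E[A^k]}{\E|A|}.
\]
If the hypothesis holds for every suboptimal arm, then
\[
\lim_{T\to\infty}\frac{R^k(T)}{\ln T}=\sum_{i\ne*}\frac{2g}{\Delta_i}\,\pi_i^k .
\]
\end{theorem}

We call $\pi_i^k$ the \emph{share} of agent $k$. The hypothesis always holds for coop-UCB, coop-UCB2 and UCB with message passing. For coop-UCL it holds if the prior is common or the leader is unique.

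\medskip
\pf \emph{Step 1: two expansions.} Almost surely,
\begin{equation}\label{eq:reg}
\begin{gathered}
n_j(t)\sim c_j\ln t\ \ (j\ne*),\qquad S_{j,n_j(t)}=O(n_j(t)^{0.55}),\\
\max\nolimits_{l\le n_j(t)}|Z_{j,l}|=O(\sqrt{\ln t}).
\end{gathered}
\end{equation}
The estimates of this step are deterministic. They hold along any sequence of histories satisfying~\eqref{eq:reg}.

By Lemma~\ref{lem:est}, every agent has $\hat\nu\to m$ and $Q_*=m_*+O(t^{-0.45})$. The identity $\Sigma=D^{-1}-D^{-1}\Lambda(I+D^{-1}\Lambda)^{-1}D^{-1}$ gives
\[
\Sigma_{jl}=\frac{\ind(j=l)}{\hat n_j}-\frac{\Lambda_{jl}+o(1)}{\hat n_j\hat n_l}.
\]
So for $j\ne*$, $\hat n_j$ times the bonus equals
\[
\sqrt{2\Psi\,(\hat n_j+F+e^k-\Lambda^k_{jj}+o(1))}.
\]
The derivative of $v\mapsto\sqrt{2\Psi v}$ is $\Delta_j/2+o(1)$ for $v\sim c_j\ln t$. Put $Y_{j,l}=Z_{j,l}-\Delta_j/2$ and
\[
X_j(n,t)=S_{j,n}-\Delta_jn+\sqrt{2\Psi(t)(n+F(t))}+\max_k\beta_j^k .
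\]
Let $\omega_l$ be the weight that agent $k$ gives at time $t$ to pull $l$ of arm $j$. By~\eqref{eq:post}, the \emph{margin} of arm $j$ for agent $k$ is
\begin{multline}\label{eq:margin}
\hat n_j^k(Q_j^k-Q_*^k)=X_j(n_j(t),t)+b_j^k\\
+\sum\nolimits_{l\le n_j(t)}(\omega_l-1)Y_{j,l}+o(1).
\end{multline}
Also, if $n\le n'$ are both $\sim c_j\ln t$ and $|t'-t|\le\ln^4t$, then
\begin{equation}\label{eq:walk}
X_j(n',t')=X_j(n,t)+\!\!\sum_{n<l\le n'}\!\!Y_{j,l}+o(1+n'-n).
\end{equation}

For the finer scale, let $\Gamma(t,\hat n,\hat z)$ be $Q_i-Q_*$ for a leader of arm $i$, as a function of time and of its statistics. By hypothesis this function is the same for all leaders. Let $\bar\Gamma(t)$ be its value at the group statistics $(n_j(t),S_{j,n_j(t)})_j$. As in~\eqref{eq:margin}, $n_i\bar\Gamma=X_i(n_i,t)+o(1)$.

The function $\Gamma$ is affine in $\hat z_*$ with slope $-\alpha$, where $\alpha=\Sigma_{**}-\Sigma_{i*}\sim1/(Mt)$. Increasing $t$ by one changes $\Gamma$ by $O(1/(t\ln t))$. We have $\partial\Sigma_{ll}/\partial\hat n_j=-\Sigma_{lj}^2$ and $\partial\hat\nu_l/\partial\hat n_j=-\Sigma_{lj}(\hat\nu_j-m_j)$. Hence $\partial\Gamma/\partial\hat n_*=O(t^{-1.45})$, and the derivatives in the statistics of suboptimal arms are $O(1)$.

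Suppose that $(\hat n,\hat z)$ differs from the group statistics at time $t$ by $O(t^{-2})$ on suboptimal arms and by $O(\ln^4t)$ on the best arm. Then for $0\le s\le\ln^3t$,
\begin{multline}\label{eq:fine}
\Gamma(t+s,\hat n,\hat z)/\alpha=\bar\Gamma(t)/\alpha+a(s)\\
-(\hat z_*-S_{*,n_*(t)})+O(t^{-0.4}).
\end{multline}
Here $\alpha$ and $a(\cdot)$ are determined by the history up to $t$. The term $a(s)$ is the effect of time alone, so $a(0)=0$ and its increments are $O(1/\ln t)$.

\smallskip
\emph{Step 2: bursts.} Call a suboptimal arm \emph{quiet} at $t$ if it was not pulled during $(t-\ln^2t,t]$. Its quiet times divide its pulls into \emph{bursts}. It has only $O(\ln t)$ pulls before time $2t$, so a burst near time $t$ lies between quiet times that are $O(\ln^3t)$ apart. If $j$ is quiet at $t$, the sum in~\eqref{eq:margin} is $o(1)$, and
\begin{equation}\label{eq:quiet}
\begin{split}
X_j(n_j(t),t)&\le o(1),\\
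X_j(n_j(t),t)&=o(1)\ \text{ if $j$ is pulled at }t+1.
\end{split}
\end{equation}
For the first line, a leader of $j$ chose the best arm at some time in $(t-\frac12\ln^2t,t]$. Its margin was then nonpositive, and the sum in~\eqref{eq:margin} was already $o(1)$; now apply~\eqref{eq:walk}. For the second line, the agent that pulls has nonnegative margin.

Let $p_1<p_2<\cdots$ be the values of $n_i$ at quiet times of arm $i$, and let $t_r$ be the first quiet time with count $p_r$. Burst $r$ consists of pulls $p_r+1,\dots,p_{r+1}$, and the vector $A_r$ counts them by agent. Let $\rho_r$ be the first $t\ge t_r$ at which either $\bar\Gamma(t)\ge-(\ln t)^{2/3}/t$ or some agent is about to pull arm $i$. This is a stopping time of the natural filtration $\mc F_t$, and $A_r$ is $\mc F_{\rho_{r+1}}$-measurable. In either case,~\eqref{eq:quiet} gives
\begin{equation}\label{eq:zero}
X_i(p_r,\rho_r)=o(1).
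\end{equation}

Fix $\varepsilon\in(0,1)$. Call burst $r$ \emph{isolated} if $X_i(p_r,t_r)<-\varepsilon$ and every other suboptimal arm $j$ is quiet at $\rho_r$ with $X_j(n_j(\rho_r),\rho_r)<-\varepsilon$. This event belongs to $\mc F_{\rho_r}$.

\smallskip
\emph{Step 3: isolated bursts are avalanches.} We show that almost surely, as $r\to\infty$ along isolated bursts,
\begin{equation}\label{eq:tv}
\big\|\Prob(A_r\in\cdot\mid\mc F_{\rho_r})-\Prob(A\in\cdot)\big\|_{\rm TV}\to0 .
\end{equation}
Fix an outcome satisfying~\eqref{eq:reg}, and take its history up to $t=\rho_r$.

By~\eqref{eq:zero} and isolation, $t>t_r$. Hence $\bar\Gamma(t-1)<-(\ln(t-1))^{2/3}/(t-1)$. All suboptimal arms are quiet at $t$. So by~\eqref{eq:fine} at time $t-1$, both $\bar\Gamma(t)$ and each leader's $Q_i^k(t)-Q_*^k(t)$ equal $\bar\Gamma(t-1)+O(\sqrt{\ln t}/t)$. Thus no leader is about to pull arm $i$, and by~\eqref{eq:margin} no other agent is. The first condition in the definition of $\rho_r$ therefore holds, and
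\[
\ell:=-\bar\Gamma(t)/\alpha\sim M(\ln t)^{2/3}.
\]

Continue the history with fresh noise. Let $-W_k(s)$ be agent $k$'s noise if it pulls the best arm at time $t+s$, and let $Y_l=Y_{i,p_r+l}$. With probability $1-o(1)$, $\|W(s)\|_\infty\le\sqrt{\ln t}$ for all $s\le\ln^3t$.

Call a leader \emph{uninformed} at time $t+s$ if it gives weight zero to every suboptimal pull made after $t$. For such a leader,
\[
\hat z_*^k(t+s)-S_{*,n_*(t)}=-(w*W)_k(s)+O(\lambda^s\sqrt{\ln t}).
\]
Define $y_k(s)=(Q_i^k-Q_*^k)(t+s)/\alpha$ for uninformed leaders, and $y_k(s)=y_k^\ell(s)+a(s)$ otherwise. Since $\ln t$ is of order $\ell^{3/2}$, equation~\eqref{eq:fine} shows that $y$ satisfies~\eqref{eq:near}. By Lemma~\ref{lem:trig}(ii), with probability $1-o(1)$ it has $\tau=O(\ln^{3/2}t)$ and pattern $\chi'$, and $\chi'$ is independent of the $Y_l$.

Run the avalanche with $\chi'$ and these $Y_l$. For each of the finitely many patterns, it is almost surely finite. Almost surely, $x_k(s)$ vanishes only for leaders that give weight zero to all its pulls, and the limits $b_i^k+Y_{[|A|]}$ are nonzero. This is because only countably many nontrivial affine forms in the $Y_l$ can arise. So for every $\delta>0$ there is a $K$, independent of $r$, such that with probability at least $1-\delta$ the last pull occurs by step $K$, all draws lie in $[-K,K]$, and every nonzero $|x_k(s)|$ exceeds $1/K$.

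On these events we show, by induction over $[t,t+\ln^3t]$, that the agents follow this avalanche delayed by $\tau$. While they do, the history satisfies~\eqref{eq:reg}. By~\eqref{eq:margin}, \eqref{eq:walk} and isolation, all other suboptimal arms then have negative margins. By~\eqref{eq:zero}, the margin of arm $i$ is $b_i^k+o(1)$ before time $t+\tau$, and $x_k(s)+o(1)$ at time $t+\tau+s$. This forces the required choice on everybody except uninformed leaders. These pull arm $i$ exactly when $y_k>0$, which is what $\chi'$ prescribes. The induction is complete.

The window contains a quiet time after the last pull, so $A_r$ is the count vector of this avalanche. Letting $\delta\to0$ proves~\eqref{eq:tv}.

\smallskip
\emph{Step 4: most bursts are isolated.} Let $\mc T_n=\{t:|c_i\ln t-n|\le n/10\}$. Let $\mc J_n$ be the set of pairs $(j,n')$ with $j\ne*$ and $|n'c_i/c_j-n|\le n/10$, where we require $n'>n$ if $j=i$. Call $n$ \emph{crowded} if
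\[
|X_i(n,t)|\le\varepsilon\quad\text{and}\quad|X_j(n',t)|\le\varepsilon
\]
for some $t\in\mc T_n$ and $(j,n')\in\mc J_n$. We claim that for large $n$ this has probability at most $C\varepsilon$, with $C$ independent of $\varepsilon$.

On these ranges, the increments in $t$ of $X_i(n,t)$ and of $X_j(n',t)$ are both within constant factors of the increments of $\Psi+F$. Let $t'$ be the first time in $\mc T_n$ with $|X_i(n,t')|\le\varepsilon$; it is a function of $S_{i,n}$. If $n$ is crowded, then $|X_j(n',t')|\le C\varepsilon$ for some $(j,n')\in\mc J_n$.

Condition on $S_{i,n}$. The conditional mean of $X_j(n',t')$ falls by at least $\Delta_j/4$ when $n'$ increases by one. For $j\ne i$, this variable is Gaussian with variance of order $n$. The probabilities therefore sum over $n'$ to at most $C\varepsilon n^{-1/2}\sum_{l\ge0}e^{-cl^2/n}\le C\varepsilon$. For $j=i$ and $n'=n+l$, the variance is $l$ and the mean is at most $\varepsilon-l\Delta_i/4$, so the probability is at most $C\varepsilon e^{-cl}$. The claim follows.

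By~\eqref{eq:walk} and~\eqref{eq:quiet}, if a burst of arm $j$ starts from count $n'$, then $X_j(n',\cdot)=o(1)$ from its start to the next quiet time. Suppose that $r$ is large and that neither $p_{r-1}$ nor $p_r$ is crowded. Since $X_i(p_{r-1},t_r)=o(1)$, we get $|X_i(p_r,t_r)|>\varepsilon$. By~\eqref{eq:zero}, every other suboptimal arm $j$ must be quiet at $\rho_r$, with $|X_j(n_j(\rho_r),\rho_r)|>\varepsilon$. By~\eqref{eq:quiet} these values of $X$ are negative. So burst $r$ is isolated.

\smallskip
\emph{Step 5: summing the bursts.} Let $U_p$ be the variable $U$ computed from $Y_{i,p+1},Y_{i,p+2},\dots$. An agent pulls only when its margin is nonnegative. Hence~\eqref{eq:margin}, \eqref{eq:walk} and~\eqref{eq:quiet} give $|A_r|\le U_{p_r}$ for all large $r$, as in Lemma~\ref{lem:size}; the term $1+q\Delta/4$ in the definition of $U$ absorbs the errors.

Let $\phi(A)=A^k-\pi_i^k|A|$, so that $\E\phi(A)=0$, and let $\phi_K=\phi\,\ind(|A|\le K)$. Let $E_n$ be the number of the first $n$ pulls of arm $i$ that agent $k$ makes, minus $\pi_i^kn$. The variables $\phi_K(A_r)-\E[\phi_K(A_r)\mid\mc F_{\rho_r}]$ are bounded martingale differences, so they obey the strong law. At most $n$ bursts have $p_r\le n$. By Steps 3 and 4, almost surely
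\begin{multline*}
\frac{|E_n|}{n}\le|\E\phi_K(A)|+\frac{2K}{n}\#\{p\le n:p\text{ is crowded}\}\\
+\frac2n\sum\nolimits_{p\le n}U_p\ind(U_p>K)+o(1).
\end{multline*}
The two middle terms have total mean at most $CK\varepsilon+2\E[U\ind(U>K)]+o(1)$. Letting $\varepsilon\to0$ and then $K\to\infty$ shows that $E_n/n\to0$ in probability.

Finally, $|E_{n+1}-E_n|\le1$ and $n_i(T)\sim c_i\ln T$. So $n_i^k(T)/\ln T\to\pi_i^kc_i$ in probability, and Proposition~\ref{prop:group} supplies uniform integrability. \done

We will use the following \emph{occupation bound} several times. Consider a Gaussian random walk with step variance $v$ and no drift away from a given level. Its expected time within distance $x$ of that level, before first crossing it, is at most $C(1+x^2/v)$ for an absolute constant $C$. Indeed, from any such position it crosses within $\lceil x^2/v\rceil$ steps with probability at least $\Phi(-1)$.

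\begin{proposition}[\bit{Small Gaps Are Shared Evenly}]\label{prop:small}
For fixed $w$ and bounded offsets, the shares satisfy $\pi^k=1/M+O(\Delta\ln^2(1/\Delta))$ as $\Delta\to0$.
\end{proposition}

\pf The leaders' values $x_k(s)$ tend to $Y_{[|A|]}$, so $Y_{[|A|]}\le0$. By Lemma~\ref{lem:size}(ii), $Y_{[|A|]}\le-1$ with probability at least $\Phi(-1)^M$. Wald's identity gives $\E|A|\ge c/\Delta$.

Let $\mc E$ be the event that $|A|\le\Delta^{-3}$ and $|Y_l|\le\ln(1/\Delta)$ for all $l\le\Delta^{-3}$. By Lemma~\ref{lem:size}(i) and Cauchy--Schwarz, $\E[|A|\ind(\mc E^c)]\to0$. Put $h=C\ln(1/\Delta)$ with $C$ large. On $\mc E$, by~\eqref{eq:dev}, everybody pulls when $Y_{[q]}>h$, and the avalanche ends in the step in which $Y_{[q]}$ first falls below $-2h$. By the occupation bound, $\E|A^k-A^j|=O(h^2)$ for all $k,j$. Divide by $\E|A|$. \done

\section{Frequentist Cooperative Decision-Making}\label{sec:freq}

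In this section $b=0$, as for coop-UCB2 and UCB with message passing. We show that position alone can make the shares very unequal. Constants here do not depend on $M$.

\subsection{Running Consensus on Trees}

Let the graph be a tree, and let $P=I-L/M$, that is, $\kappa=d_{\max}/M$. Let $\varphi\in\mathbb R^M$ vanish at a root and have independent standard Gaussian increments along the edges. Put
\[
\mc I'=\{k:\varphi_k\ge\max\nolimits_j\varphi_j-M^{-0.4}\}.
\]
We show that avalanches start near the maximum of this field. The link between consensus noise and effective resistance that underlies the proof is known from~\cite{PYSL}.

\begin{lemma}[\bit{Where Avalanches Start}]\label{lem:gff}
Let $M$ be large and let the diameter be at most $\ln^5M$. If a family $\mc U$ of sets of agents is closed under taking supersets, then
\[
\Prob(\mc I\in\mc U)\le M^3\,\Prob(\mc I'\in\mc U)+M^{-10}.
\]
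\end{lemma}

\pf Let $\Pi$ be the projection orthogonal to $\one$. Then $y^\ell(s)=(B(s)-\ell)\one+d(s)$, where $d(s)=M\sum_{u\le s}P^{s-u+1}\Pi W(u)$ is independent of the walk $B$. On the range of $\Pi$, the eigenvalues $\theta$ of $P$ lie in $[0,1)$. The covariance of $d(s)$ increases to a limit with eigenvalues $M^2\theta^2/(1-\theta^2)$, and
\[
\frac1{2(1-\theta)}-\frac{\theta^2}{1-\theta^2}=\frac{1+2\theta}{2(1+\theta)}\in[0,1].
\]
The covariance of $\Pi\varphi$ is the pseudoinverse of $L$. So adding to the limit of $d(s)$ an independent Gaussian vector with covariance at most $M^2I$ produces the law of $\sqrt{M^3/2}\,\Pi\varphi$. The same diagonalization shows that each one-step change of $y_k^\ell$ has variance at most $2M^2$.

Note that $s_0+1$ is the diameter. Let $\mc E_s$ be the event that some coordinate of $y^\ell$ changes by more than $M\ln M$ in one of the steps $s,\dots,s+s_0$, or that
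\[
\{k:d_k(s-1)\ge\max\nolimits_jd_j(s-1)-M\ln^6M\}\in\mc U .
\]
By the previous paragraph, $\Prob(\mc E_s)\le\delta:=\Prob(\mc I'\in\mc U)+M^{-13}$ for large $s$. All coordinates of $y^\ell(\tau-1)$ are nonpositive. Hence, if the pattern of $y^\ell$ has $\mc I\in\mc U$, then $\mc E_\tau$ occurs.

The coordinates of $d$ sum to zero. So $\tau=s$ implies that $B\le\ell$ before time $s$, and that
\[
\ell-B(s-1)<\max\nolimits_kd_k(s)+\one^\top W(s).
\]
The right side and $\mc E_s$ are jointly independent of $B(0),\dots,B(s-1)$. Given these values, with $\ell-B(s-1)=x\ge0$, the probability that $\tau=s$ and $\mc E_s$ occurs is at most $\min\{\delta,Me^{-x^2/(2M^3\ln^5M)}\}$. By the occupation bound, these probabilities sum over large $s$ to $O(\delta M^2\ln^7M)\le M^3\delta$. Finally, $\tau\to\infty$ in probability as $\ell\to\infty$. \done

We also need a size bound that is explicit in $M$. The avalanche obeys
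\[
x(s)=P\tilde x(s),\qquad\tilde x(s)=x(s-1)+Mu(s).
\]
Only agents with $x_k\ge0$ pull, and $P$ takes averages. So after $q$ pulls, every $x_k$ is at least $-M\max_{l\le q}|Y_l|$, and so is their average $Y_{[q]}$. With $\mu=\Delta/2$, it follows that for $q\ge4M$,
\begin{equation}\label{eq:tail}
\Prob(|A|=q)\le e^{-q\mu^2/8}+2q\,e^{-q^2\mu^2/(32M^2)} .
\end{equation}
A step later than $s_0+1$ with no pull ends the avalanche, because $P$ preserves $x\le0$. Giving each agent its own i.i.d.\ sequence of draws does not change the law of the avalanche, and we do so in the next two proofs.

\begin{theorem}[\bit{A Few Agents Can Bear All the Regret}]\label{thm:spider}
Fix any bandit. For large $M$ there is a tree on $M$ agents, and a set of $\lceil\ln^2M\rceil^3$ of them, whose total share of every suboptimal arm is $1-O(M^{-3})$.
\end{theorem}

\pf Let $h=\lceil\ln^2M\rceil$. Attach to a hub $h$ paths of $h^2$ nodes each, called legs. Attach all remaining nodes directly to the hub, and root the tree there.

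Except with probability $Me^{-h/2}+\Phi(2)^h$, all nodes within distance $h$ of the hub have $\varphi_k\le h$, while the end of some leg has $\varphi_k>2h$. By Lemma~\ref{lem:gff} and Gaussian tail bounds, the following hold with probability $1-O(M^{-10})$.
\begin{itemize}
\item No node of $\mc I$ is within distance $h$ of the hub.
\item The first $h$ draws of each leg node lie in $[-h,h]$ and sum to at most $-1$.
\item Each leg has, among its $h$ innermost nodes, one whose first draw is at most $-1$.
\end{itemize}
Choose one node of the last kind on each leg and call it a \emph{barrier}. The \emph{core} is the component of the hub after the barriers are deleted. We claim that no core node pulls.

Suppose that there is a first step $s^*$ at which a core node pulls or a leg node pulls for the $(h+1)$-th time. At most $h^4$ pulls precede it, so $s^*\le2h^4$. For $s<s^*$ we then have $\|\tilde x(s)\|_\infty\le2Mh^5$. A leg node has at most two neighbors, so each averaging step changes its value by at most $8h^5$. Thus its values $x_k(s)$ and $\tilde x_k(s)$ equal $M$ times the sum of its own draws so far, up to an error of at most $16h^9<M$.

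It follows that a leg node with $h$ pulls does not pull at step $s^*$. It also follows that a barrier has $\tilde x_k(s)<0$ from its first pull on, and does not pull again. Any node that does not pull at step $s$ has $\tilde x_k(s)\le0$. So for $s<s^*$, $\tilde x(s)\le0$ on the core and on the barriers. Hence $x(s^*-1)\le0$ on the core. The core is disjoint from $\mc I$, so no core node pulls at step $s^*$. This contradiction proves the claim.

By~\eqref{eq:tail}, $\E|A|^2=O(M^4)$. By Cauchy--Schwarz, the nodes outside the legs make $O(M^{-3})$ pulls in expectation, while $\E|A|\ge1$. \done

\begin{remark}[\bit{Individual Gain from Cooperation}]
On this tree some agent's leading regret term is at least $(1-o(1))/\ln^6M$ times that of a lone agent. Almost all the other agents ride nearly free, although everybody runs the same algorithm. \hfill$\square$
\end{remark}

\subsection{Explore-Exploit Centrality}

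Consider the star with hub $0$ and $P=I-L/M$. The hub's row of $P$ is uniform. Its estimates are therefore exactly those of a fusion center, and $\epsilon_c^0=0$. By symmetry each leaf has share $(1-\pi^0)/(M-1)$.

\begin{theorem}[\bit{No Centrality Orders the Agents}]\label{thm:star}
On this star:

\noindent(i) for large $M$, $\limsup_{\Delta\to\infty}\pi^0\le2M^{-10}$;

\noindent(ii) if $\Delta^2=(\ln M)/5$, then $M\pi^0\to\infty$ as $M\to\infty$.

\noindent Hence no function of the graph and of $P$ orders the agents by their long-run regret under coop-UCB2 for all two-armed bandits.
\end{theorem}

\pf Here $\varphi_0=0$ and the leaves have i.i.d.\ values. So $\Prob(0\in\mc I')\le\Phi(1)^{M-1}$, and $\Prob(0\in\mc I)\le2M^{-10}$. As $\Delta\to\infty$, Lemma~\ref{lem:size} shows that $|A|$ is uniformly integrable and that $\limsup\E[A^0]\le\Prob(0\in\mc I)$. This proves (i).

For (ii), we have $\mu^2=(\ln M)/20$. Condition on the sixteenth largest leaf value of $\varphi$ being $z\le\ln M$. The fifteen larger values are independent Gaussians conditioned to exceed $z$. Each is within $M^{-0.4}$ of $z$ with probability at most $2M^{-0.4}\ln M$. By Lemma~\ref{lem:gff} and Gaussian tail bounds, the following hold with probability $1-O(M^{-2})$.
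\begin{itemize}
\item $\mc I$ consists of at most $15$ leaves.
\item The first $10^6$ draws of the hub and of each agent in $\mc I$ lie in $[-100\mu,100\mu]$.
\item The first $100$ draws of each agent in $\mc I$ sum to at most $-\mu$.
\end{itemize}
The value $x_0(s)$ is the sum of all draws so far. The hub pulls at step $2$ if the draws of step $1$ have a positive sum. Therefore
\[
\E[A^0]\ge\tfrac12\Phi(-\sqrt{15}\,\mu)\ge M^{-0.4}.
\]

Assume in addition that every draw the hub actually makes is at most $-\mu/2$. This fails with probability at most $\Phi(-\mu/2)\E[A^0]$. We claim that leaves outside $\mc I$ then never pull, that leaves in $\mc I$ pull at most $100$ times, and that the hub pulls at most $10^6$ times.

A first violation would occur within $O(1)$ steps, and before it $x_0=O(\mu)$. A leaf $k$ obeys
\[
x_k(s)=(1-\tfrac1M)\tilde x_k(s)+\tfrac1Mx_0(s-1)+u_0(s).
\]
So a leaf with $100$ pulls has $x_k\le-M\mu+O(\mu)<0$. A hub with $10^6$ pulls has $x_0\le15\cdot10^4\mu-10^6\mu/2<0$. A leaf outside $\mc I$ has $x_k\le-\mu/2+O(\mu/M)<0$ if the hub has pulled. If the hub has not pulled, all earlier values of $x_0$ are nonpositive, and again $x_k\le0$. So no violation occurs.

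By~\eqref{eq:tail}, $\E[|A|\ind(|A|>100M)]\to0$. Altogether,
\[
\E|A|\le C+100M\,\Phi(-\mu/2)\,\E[A^0].
\]
Dividing by $\E[A^0]$ gives $1/\pi^0=o(M)$. \done

\begin{remark}[\bit{Two Effects of Position}]
An agent with accurate estimates seldom starts an avalanche. This is the effect that a variance-based measure such as $\epsilon_c^k$ reflects. A well-connected agent is also the first to be recruited into avalanches that others start. The gap decides which effect dominates. \hfill$\square$
\end{remark}

\subsection{Message Passing}

Unequal shares are not an artifact of averaging. When raw samples are forwarded, large gaps burden the hub instead of sparing it.

\begin{theorem}[\bit{Regret under Message Passing}]\label{thm:flood}
For UCB with message passing on a star with $M$ large, $\liminf_{\Delta\to\infty}\pi^0\ge c/\sqrt{M\ln M}$. Hence no bound $R^k(T)\le\frac CM\sum_{i\ne*}\ln T/\Delta_i+o(\ln T)$ holds with an absolute constant $C$.
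\end{theorem}

\pf The hub has $y_0^\ell(s)=B(s)-\ell$, and a leaf has $y_k^\ell(s)=B(s-1)-\ell+W_0(s)+W_k(s)$. If $\ell-B(s-1)=x\ge0$, some leaf is positive at time $s$ with probability at most $\min\{1,Me^{-x^2/4}\}$.

From distance $x$ below $\ell$, the walk $B$ lands in a given unit subinterval of $[\ell-\sqrt M,\ell]$ with probability at most $CM^{-1/2}e^{-x^2/(4M)}$. By the occupation bound, it visits that subinterval $O(M^{-1/2})$ times in expectation before crossing $\ell$. The same bound makes distances beyond $\sqrt M$ negligible. So some leaf is positive at time $\tau$ with probability $O(\sqrt{\ln M/M})$.

Otherwise the hub alone pulls at step $1$. Everybody sees its draw at once, and if the draw is negative the avalanche ends. By Lemma~\ref{lem:size}, as $\Delta\to\infty$ we get $\liminf\E[A^0]\ge1/2$ and $\limsup\E|A|\le1+O(\sqrt{M\ln M})$. \done

\section{Bayesian Cooperative Decision-Making}\label{sec:bayes}

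By Theorem~\ref{thm:main}, the priors in coop-UCL, including their correlations, affect the shares only through the offsets~\eqref{eq:beta}. A common prior gives $b=0$ however informative it is. Coop-UCL then has the same shares as coop-UCB2, and Theorems~\ref{thm:spider} and~\ref{thm:star} apply to it. Differences between priors have a lasting effect.

\begin{theorem}[\bit{Priors Do Not Wash Out}]\label{thm:prior}
Under the hypothesis of Theorem~\ref{thm:main}, on every graph:

\noindent(i) $\pi_i^k\le Ce^{-c|b_i^k|}$, with $C,c$ depending only on $w$ and $\Delta_i$;

\noindent(ii) if $k$ is the only leader for arm $i$ and $\Delta_i\ge1$, then $\pi_i^k\ge1-Ce^{-\Delta_i^2/16}$, with $C$ depending only on $w$.
\end{theorem}

\pf Agent $k$ can pull only if $C\sum_{l\le U}|Y_l|\ge|b_i^k|$. By Lemma~\ref{lem:size}(i), this sum has an exponential tail that does not depend on the offsets. Since $A^k\le U$ and $|A|\ge1$, Cauchy--Schwarz gives (i).

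A sole leader makes the first pull alone. If $Y_1<0$, every coordinate of $x$ is negative from then on. So the other agents make at most $(\E U^2)^{1/2}\Phi(-\Delta_i/2)^{1/2}$ pulls in expectation, which gives (ii). \done

\begin{remark}[\bit{Optimism and Confidence}]
Start from a common positive definite prior, and raise one agent's prior mean for arm $i$ by any positive amount. That agent becomes the sole leader, and by (ii) it does nearly all the exploring of arm $i$ if the gap is large. Conversely, place an agent with a correct prior, $\nu^k=m$ and $\Lambda^k=\theta I$, among agents with flat priors. Its offset is $-\theta\Delta_i/2$, so its share is exponentially small in $\theta$. By Proposition~\ref{prop:group}, the others pay, to leading order, exactly what it saves. \hfill$\square$
\end{remark}

\section{Final Remarks}\label{sec:final}

We determined the leading regret term of every agent under frequentist and Bayesian cooperative index algorithms. The group's total depends on neither the graph nor the priors, but its division depends on both, through the avalanche. Shares become equal as the gap shrinks on a fixed graph. They can be extremely unequal when the graph grows at a fixed gap, and no measure of position alone predicts their order.

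Our results let $T\to\infty$ on a fixed graph and give no rate. They do not conflict with the short-horizon simulations of~\cite{LSL}. It remains to find the horizon at which the limiting shares emerge, to treat leaders that are tied but have different priors, and to extend the law to non-Gaussian rewards and time-varying graphs.

\end{document}
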